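\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Resolution-free equivalence with the Wasserstein metric]{A Fourier-based Metric Equivalent to the Wasserstein Distance Uniformly in the Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We introduce a Hilbertian metric $\cH$ between probability measures on the torus, which compares the square roots of their low-pass filterings at all scales. We determine exactly the measures $\mu$ for which $\cH(\mu,\nu)$ is equivalent to the Wasserstein distance $W_2(\mu,\nu)$ for \emph{every} probability measure $\nu$. They are the Muckenhoupt $A_\infty$ weights that satisfy a maximal Poincar\'e inequality, a class which contains all $A_2$ weights. As a consequence, images with $n$ pixels have feature vectors, computable in $O(n)$ operations, whose Euclidean distance is equivalent to $W_2$ with constants independent of $n$, as soon as one of the two images has bounded $A_2$ characteristic. The starting point is an equivalence valid for all pairs of measures in $\cP_2(\R^d)$, with optimal constants $2/3$ and $4$, between $W_2^2$ and the infimal convolution of a squared negative Sobolev norm with the Zolotarev norm.
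\end{abstract}

\maketitle

\noindent\emph{Keywords:} Fourier-based metrics; Wasserstein distance; Muckenhoupt weights; Image analysis.

\noindent\emph{AMS Subject Classification:} 49Q22, 42B25, 60E10, 68U10.

\section{Introduction}

Wasserstein distances are a standard tool for comparing images and histograms \cite{RTG,PC}, and a common loss function in machine learning \cite{ACB}. Each evaluation requires the solution of an optimization problem. When many images have to be compared, one would rather transform each of them once into a vector, and read the distance from the vectors.

For the concave costs $|x-y|^s$, $s<1$, this is achieved by the wavelet formula of Shirdhonkar and Jacobs \cite{SJ}, with constants that do not depend on the resolution. For $W_1$ a logarithmic loss appears, and no embedding into $L^1$ avoids it \cite{NS,GO}. The quadratic distance $W_2$ is less understood, because it is not a norm of the difference of the two measures.

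Auricchio, Codegoni, Gualandi, Toscani and Veneroni \cite{ACGTV} proposed to use the Fourier-based metrics of kinetic theory \cite{GTW}. Their metrics $f_{s,2}$ are quadratic means of $|\hat\mu(k)-\hat\nu(k)|/|k|^s$. For measures with the same center on an $N\times N$ grid in the unit square, they proved that
\begin{equation}\label{source}
f_{2,2}\le 2\sqrt2\,W_2,\qquad W_2^2\le 8\pi^2N^3f_{2,2}.
\end{equation}
The two exponents differ, and one constant grows with $N$. Related H\"older bounds on $\R^d$ are found in \cite{Moh}.

A true equivalence with a Fourier norm is known when \emph{both} measures have densities bounded from above and from below. In that case $W_2$ is comparable to the $\dot H^{-1}$ norm, by results of Loeper \cite{Loe} and Peyre \cite{Pey}; see \cite{NWB} for wavelet bounds. For general measures one has the one-sided estimates
\begin{equation}\label{onesided}
W_2^2(\mu,\nu)\le4\|\nu-\mu\|^2_{\dot H^{-1}(\mu)},\qquad W_2^2(\mu,\nu)\le4\zeta_2(\nu-\mu),
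\end{equation}
where $\zeta_2$ is the Zolotarev norm. The first is due to Peyre. The second is due to Bo{\l}botowski and Bouchitt\'e \cite{BB}, after work of Rio on the line \cite{Rio}. Neither can be reversed.

Nonlinear transforms have limitations too. The map sending a measure to its Brenier map from a fixed source preserves distances to that source, but it is in general only H\"older continuous \cite{DM,OAI}. Moreover, the whole Wasserstein space over $\R^d$, $d\ge2$, has no bi-Lipschitz embedding into a Hilbert space \cite[Theorem 7 and Remark 8]{ANN}. Some restriction on the measures is therefore unavoidable. Embeddings of large subsets are also the subject of \cite{LM}.

In this paper we show that it is enough to restrict \emph{one} of the two measures, provided a square root is inserted in the Fourier formula. We study the metric
\[
\cH(\mu,\nu)^2=\int_0^1\!\!\int\big(\sqrt{\mu_t}-\sqrt{\nu_t}\,\big)^2dz\,dt,
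\qquad \widehat{\mu_t}(k)=e^{-t|k|^2}\hat\mu(k).
\]
Our main result, Theorem \ref{main}, gives a necessary and sufficient condition on $\mu$ for the equivalence
\[
A^{-1}W_2(\mu,\nu)\le\cH(\mu,\nu)\le A\,W_2(\mu,\nu)\qquad\text{for all }\nu .
\]
The condition allows discontinuous and unbounded densities, as well as densities with zeros. The measure $\nu$ may be atomic or singular, and the transform $\nu\mapsto\sqrt{\nu_t}$ does not depend on $\mu$. For $d\ge2$ no norm of $\nu-\mu$ has this property, even when $\mu$ is uniform.

The proof starts from Theorem \ref{universal}, which holds for all pairs of measures: the infimal convolution of the two bounds in \eqref{onesided} is still an upper bound for $W_2^2$, and it is accurate within a factor $6$ in every dimension.

Several ingredients have predecessors. Ling and Okada \cite{LO} integrate the $L^1$ distance along the heat flow as a substitute for $W_1$. Luise and Savar\'e \cite{LS} bound the Hellinger distance at a single time by $W_2$. Smoothing followed by linearization is the method of \cite{AST} in random matching. Sodin and Tsirelson \cite{ST} characterize the $W_\infty$ distance to Lebesgue measure through smoothed vector fields. The tools borrowed from harmonic analysis are credited where they are used.

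The paper is organized as follows. Section \ref{sec2} proves the equivalence for arbitrary pairs. Section \ref{sec3} introduces $\cH$ and a discrete companion, and proves the main result. Section \ref{sec4} applies it to images, and Section \ref{sec5} collects some final remarks.

\section{An extension of the Sobolev and Zolotarev metrics}\label{sec2}

Let $\cP_2(\R^d)$ be the set of probability measures with finite second moment. The quantity $W_2^2(\mu,\nu)$ is the minimum of $\int|x-y|^2d\pi$ over the transport plans $\pi$ between $\mu$ and $\nu$. Kantorovich duality \cite[Chapter 5]{Vil} states that
\begin{equation}\label{dual}
\tfrac12W_2^2(\mu,\nu)=\sup_\phi\Big\{\int\psi\,d\nu-\int\phi\,d\mu\Big\},\quad
\psi(y)=\inf_x\big\{\phi(x)+\tfrac12|x-y|^2\big\},
\end{equation}
where $\phi$ ranges over bounded continuous functions. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $\cZ$ for the set of $C^1$ functions with $1$-Lipschitz gradient. The Zolotarev norm $\zeta_2$ of a linear functional is its supremum over $\cZ$.

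\begin{definition}
For $\mu,\nu\in\cP_2(\R^d)$ we set
\[
\cK(\mu,\nu)=\inf_{v\in L^2(\mu;\R^d)}\Big\{\|v\|_\mu^2+\zeta_2\big(\nu-\mu+\dv(v\mu)\big)\Big\},
\]
where the last term is $\sup_{u\in\cZ}\{\int u\,d(\nu-\mu)-\int\nabla u\cdot v\,d\mu\}$.
\end{definition}

The Zolotarev norm is finite only for measures with the same center. The field $v$ removes this restriction, as the translations of \cite{ACGTV} do for Fourier-based metrics, but it is allowed to vary in space.

The next lemma uses the regularization of Lasry and Lions \cite{LL}; see also \cite{Ber}.

\begin{lemma}\label{lem:LL}
For $\mu,\nu\in\cP_2(\R^d)$,
\begin{equation}\label{star}
\tfrac12W_2^2(\mu,\nu)\le\sup_{u\in2\cZ}\Big\{\int u\,d(\nu-\mu)-\tfrac18\|\nabla u\|_\mu^2\Big\}.
\end{equation}
The same holds on the flat torus $\R^d/\Z^d$, with $u$ periodic.
\end{lemma}

\begin{proof}
Given $\phi,\psi$ as in \eqref{dual}, let $u(z)=\sup_y\{\psi(y)-|y-z|^2\}$. The function $u+|z|^2$ is convex. Since $\psi-\frac12|y|^2$ is concave, the function
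\[
u(z)-|z|^2=\sup_y\big\{\psi(y)-\tfrac12|y|^2-\tfrac12|y-2z|^2\big\}
\]
is a partial supremum of a jointly concave function, hence concave. Thus $-2I\le\nabla^2u\le2I$, that is, $u\in2\cZ$.

By the definition of $u$ and Taylor's formula,
\[
\psi(y)\le u(z)+|y-z|^2\le u(y)+\nabla u(y)\cdot(z-y)+2|z-y|^2 .
\]
Since $\frac12|x-y|^2\le|x-z|^2+|y-z|^2$, we also have
\[
\phi(x)\ge u(z)-|x-z|^2\ge u(x)+\nabla u(x)\cdot(z-x)-2|z-x|^2 .
\]
Optimizing in $z$ gives $\psi\le u-\frac18|\nabla u|^2$ and $\phi\ge u+\frac18|\nabla u|^2$, and \eqref{star} follows. On the torus \eqref{dual} holds with $\phi$ periodic, and then $u$ is periodic.
\end{proof}

\begin{theorem}\label{universal}
For all $\mu,\nu\in\cP_2(\R^d)$,
\[
\tfrac23\,\cK(\mu,\nu)\le W_2^2(\mu,\nu)\le4\,\cK(\mu,\nu).
\]
Both constants are optimal in every dimension.
\end{theorem}

\begin{proof}
For any $v$ and any $u\in2\cZ$, the inequality $\nabla u\cdot v\le2|v|^2+\frac18|\nabla u|^2$ gives
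\[
\int u\,d(\nu-\mu)\le2\zeta_2\big(\nu-\mu+\dv(v\mu)\big)+2\|v\|_\mu^2+\tfrac18\|\nabla u\|_\mu^2 .
\]
By Lemma \ref{lem:LL}, $W_2^2\le4\cK$. Conversely, let $\pi$ be an optimal plan, and let $v(x)$ be the conditional mean of $y-x$ given $x$. Then $\|v\|_\mu^2\le W_2^2$, and
\[
\zeta_2\big(\nu-\mu+\dv(v\mu)\big)=\sup_{u\in\cZ}\int\big(u(y)-u(x)-\nabla u(x)\cdot(y-x)\big)d\pi\le\tfrac12W_2^2 .
\]

For optimality, let $e$ be a unit vector. If $\mu=\delta_0$ and $\nu=\delta_e$, affine test functions force $v(0)=e$, and $u=\frac12|x|^2$ shows that $\cK=\frac32=\frac32W_2^2$. If $\mu=\frac12(\delta_0+\delta_e)$ and $\nu=\mu+\eps(\delta_e-\delta_0)$, then $W_2^2=\eps$. For $u\in\cZ$, the function $U(s)=u(se)$ satisfies
\[
U(1)-U(0)-\tfrac12\big(U'(0)+U'(1)\big)=\int_0^1(\tfrac12-s)U''(s)\,ds\le\tfrac14 .
\]
Hence the choice $v=\eps e$ gives $\cK\le\eps^2+\eps/4$, and we let $\eps\to0$.
\end{proof}

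Taking $v$ with $-\dv(v\mu)=\nu-\mu$, or $v=0$, one recovers the two bounds \eqref{onesided} with their constants.

\section{The Hellinger--Fourier metric}\label{sec3}

From now on we work on $\T=\R^d/\Z^d$. Functions and measures on $\T$ are identified with periodic ones on $\R^d$. Balls and cubes are subsets of $\R^d$, and $\lambda Q$ is the concentric dilate of $Q$. Spatial integrals without a domain, and the norm $\|\cdot\|_\mu$, refer to one period.

Let $P_t$ be convolution with $g_t(z)=(4\pi t)^{-d/2}e^{-|z|^2/4t}$, and let $p_t$ be the periodization of $g_t$. For a signed measure $\sigma$ on $\T$ we write
\[
\sigma_t(z)=P_t\sigma(z)=\int p_t(z-x)\,d\sigma(x)=\sum_{k\in2\pi\Z^d}e^{-t|k|^2}\hat\sigma(k)e^{ik\cdot z}.
\]
Unless otherwise stated, $\sigma=\nu-\mu$.

\begin{definition}[Hellinger--Fourier metric]
For $\mu,\nu\in\cP(\T)$,
\[
\cH(\mu,\nu)^2=\int_0^1H(t)\,dt,\qquad H(t)=\int\big(\sqrt{\mu_t}-\sqrt{\nu_t}\,\big)^2dz .
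\]
\end{definition}

The map $\mu\mapsto\sqrt{\mu_t(z)}$ is injective, so $\cH$ is a metric, induced by the norm of $L^2((0,1)\times\T)$. For arbitrary pairs it satisfies bounds of the type \eqref{source}, with no factor $N^3$ and with a logarithm on the other side.

\begin{proposition}\label{allpairs}
For all distinct $\mu,\nu\in\cP(\T)$,
\[
\cH^2\le\tfrac18W_2^2\big(1+\log^+(16/W_2^2)\big),\qquad W_2^2\le C_d\,\cH .
\]
\end{proposition}

\begin{proof}
The squared Hellinger distance between $g_t$ and its translate by $h$ is $2(1-e^{-|h|^2/16t})\le|h|^2/8t$. This distance is jointly convex and decreases under periodization. Hence $H(t)\le\min\{2,W_2^2/8t\}$, as in \cite{LS}, and the first bound follows by integration.

For periodic $u\in2\cZ$,
\[
\int u\,d\sigma=-\int_0^\infty\!\!\int\Delta u\,\sigma_t\,dz\,dt\le2d\int_0^\infty\|\sigma_t\|_{L^1}dt .
\]
We have $\|\sigma_{t+1}\|_{L^1}\le(1-\min p_1)\|\sigma_t\|_{L^1}$ and $\|\sigma_t\|_{L^1}\le2H(t)^{1/2}$. So the right-hand side is at most $C_d\cH$, and Lemma \ref{lem:LL} applies.
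\end{proof}

We also need a discrete companion of $\cH$. Let $\beta$ be the tensor product of $d$ centered cardinal B-splines of degree five. It is of class $C^4$, positive on $(-3,3)^d$ and zero elsewhere, and its integer translates sum to one. For a dyadic cube $Q=x_Q+[0,\ell_Q)^d$ put
\[
\beta_Q(x)=\beta\big((x-x_Q)/\ell_Q\big),\qquad \mu(\beta_Q)=\int_{\R^d}\beta_Q\,d\mu .
\]
The refinement equation of B-splines reads $\beta_{Q'}=\sum_Qa_{QQ'}\beta_Q$, the sum being over the cubes with $\ell_Q=\ell_{Q'}/2$ and $|x_Q-x_{Q'}|_\infty\le3\ell_Q$. The coefficients are the tensor products of $(1,6,15,20,15,6,1)/32$. The even and the odd entries of this list are symmetric and each sum to one, so
\begin{equation}\label{affine}
\sum_{Q'}a_{QQ'}L(x_{Q'})=L(x_Q)\qquad\text{for every affine }L.
\end{equation}
Let $\cD_j$ be the set of dyadic cubes of side $2^{-j}$ in $[0,1)^d$, and $\cD=\bigcup_{j\ge0}\cD_j$.

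\begin{definition}[Spline metric]
For $\mu,\nu\in\cP(\T)$,
\[
\cS(\mu,\nu)^2=\sum_{Q\in\cD}\ell_Q^2\Big(\sqrt{\mu(\beta_Q)}-\sqrt{\nu(\beta_Q)}\Big)^2 .
\]
\end{definition}

\begin{definition}[Regular measure]
A measure $\mu=w\,dx\in\cP(\T)$ is \emph{regular}, with constants $q>1$ and $K$, if the following two conditions hold.
\begin{itemize}
\item[(R1)] For every cube $Q$, $\big(|Q|^{-1}\int_Qw^q\big)^{1/q}\le K|Q|^{-1}\int_Qw$.
\item[(R2)] For every $u\in C^1(\T)$, $\|u^\sharp\|_\mu\le K\|\nabla u\|_\mu$, where
\[
u^\sharp(x)=\sup_{r>0}\frac1{r\,\mu(B(x,r))}\int_{B(x,r)}|u(y)-u(x)|\,d\mu(y).
\]
\end{itemize}
\end{definition}

Condition (R1) defines the Muckenhoupt class $A_\infty$. Condition (R2) is a Poincar\'e inequality for a maximal function of Calder\'on's type \cite{Cal}. We can now state the main result.

\begin{theorem}\label{main}
For $\mu\in\cP(\T)$ the following are equivalent.
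\begin{itemize}
\item[(i)] There is $A$ such that $A^{-1}W_2(\mu,\nu)\le\cH(\mu,\nu)\le A\,W_2(\mu,\nu)$ for all $\nu\in\cP(\T)$.
\item[(ii)] The measure $\mu$ is regular.
\end{itemize}
In this case (i) also holds with $\cS$ in place of $\cH$. The constants $A$ and $(q,K)$ depend only on each other and on $d$.
\end{theorem}

We first collect the tools for the proof. The letters $c,C$ denote positive constants which depend only on $d$ and on the constants in the current hypotheses.

\smallskip\noindent\emph{Weights.} We use the following classical facts \cite{CF}, \cite[Theorem 7.3.3]{Gra}, all of which are quantitative. Condition (R1) holds for some $q,K$ if and only if there are $\alpha,\alpha'\in(0,1)$ such that, for all cubes $Q$ and measurable $E\subset Q$,
\begin{equation}\label{Ainf}
|E|\le\alpha|Q|\ \Longrightarrow\ \mu(E)\le\alpha'\mu(Q).
\end{equation}
In this case
\begin{equation}\label{Alow}
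\mu(E)\ge c\,(|E|/|Q|)^C\mu(Q).
\end{equation}
In particular $\mu$ is \emph{doubling}: $\mu(2B)\le C\mu(B)$ for all balls $B$. For a doubling measure, the maximal operator
\[
Mf(x)=\sup_{r>0}\frac1{\mu(B(x,r))}\int_{B(x,r)}|f|\,d\mu
\]
satisfies $\|Mf\|_\mu\le C\|f\|_\mu$.

\begin{remark}\label{examples}
Every $A_2$ weight, that is, every $w$ with $\sup_Q|Q|^{-2}\int_Qw\int_Qw^{-1}<\infty$, is regular, with constants depending only on this supremum and on $d$. Indeed $A_2\subset A_\infty$. Moreover, if $G$ is the unweighted maximal function of $|\nabla u|$, then $|u(x)-u(y)|\le C|x-y|(G(x)+G(y))$ \cite{Haj}. Hence $u^\sharp\le C(G+MG)$, and $\|G\|_\mu\le C\|\nabla u\|_\mu$ by Muckenhoupt's theorem \cite{Muc}.

More generally, every $A_\infty$ weight which supports a $(1,2)$-Poincar\'e inequality on balls is regular. By the theorem of Keith and Zhong \cite{KZ} it supports a $(1,p)$-Poincar\'e inequality for some $p<2$, and telescoping gives $u^\sharp\le C(M|\nabla u|^p)^{1/p}$.

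On the other hand, $w=2\sin^2(2\pi x_1)$ satisfies (R1) but not (R2), because the indicator of $\{0<x_1<1/2\}$ has smooth approximations with $\|\nabla u\|_\mu\to0$.
\end{remark}

\noindent\emph{An auxiliary function.} For $a\in\R$ and $b\ge0$ let $\Psi(a,b)=a^2/(|a|+b)$, with $\Psi(0,0)=0$. It increases with $|a|$ and decreases with $b$. It changes by a bounded factor when its arguments do. For $x,y\ge0$,
\begin{equation}\label{psi1}
\tfrac14\Psi(y-x,x)\le(\sqrt y-\sqrt x)^2\le2\Psi(y-x,x),
\end{equation}
as one sees by comparing both denominators with $\max\{x,y\}$. The Cauchy--Schwarz inequality gives, on any measure space,
\begin{equation}\label{psi2}
\Psi\Big(\int|a|,\int b\Big)\le\int\Psi(a,b),\qquad\text{hence}\qquad\Psi(a+a',b)\le|a|+\frac{a'^2}b .
\end{equation}
Distinguishing the cases $|a|\ge b$ and $|a|<b$, we get for $\lambda\in\R$ and $\eps>0$
\begin{equation}\label{psi3}
\lambda a\le\eps\lambda^2b+\big(2|\lambda|+\tfrac1{2\eps}\big)\Psi(a,b).
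\end{equation}

\noindent\emph{The heat flow.} For any $\mu\in\cP(\T)$ and any kernel $\kappa$, Cauchy--Schwarz gives
\begin{equation}\label{CS}
\int\frac{\big(\int\kappa(x,z)\,d\mu(x)\big)^2}{\mu_t(z)}\,dz\le\iint\frac{\kappa(x,z)^2}{p_t(z-x)}\,dz\,d\mu(x).
\end{equation}
In particular $\int|P_t(f\mu)|^2/\mu_t\le\|f\|_\mu^2$. The Taylor remainder $\rho_t(z,h)=p_t(z-h)-p_t(z)+h\cdot\nabla p_t(z)$ satisfies
\begin{equation}\label{gauss}
\int\frac{\rho_t(z,h)^2}{p_t(z)}\,dz\le e^a-1-a,\qquad a=\frac{|h|^2}{2t}.
\end{equation}
Indeed, for $g_t$ on $\R^d$ the integral equals $\mathbb E(e^{\xi-a/2}-1-\xi)^2=e^a-1-a$, with $\xi$ a centered Gaussian of variance $a$. Periodization decreases it, again by Cauchy--Schwarz.

Write $\Box=\partial_t-\Delta$. Let $m$ and $b>0$ be periodic, smooth in $z$ and locally Lipschitz in $t$, and let $V=m/b$. An integration by parts gives
\begin{equation}\label{energy}
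\frac d{dt}\int\frac{|m|^2}b=\int\Big(-2b|\nabla V|^2+2V\cdot\Box m-|V|^2\,\Box b\Big).
\end{equation}

\begin{lemma}\label{doubling}
Let $\mu$ be doubling. Then:
\begin{itemize}
\item[(a)] $c\,\mu_t(z)\le t^{-d/2}\mu(B(z,\sqrt t))\le C\mu_t(z)$;
\item[(b)] $\int_B\mu_t\le C\mu(B)$ for every ball $B$ of radius at least $\sqrt t$;
\item[(c)] if $f\ge0$ and $F_t=P_t(f\mu)/\mu_t$, then $P_tF_t\le CMf$;
\item[(d)] if (R1) holds, then $e_t=P_t(w\log w)-\mu_t\log\mu_t$ satisfies $0\le e_t\le C\mu_t$.
\end{itemize}
\end{lemma}

\begin{proof}
The second inequality in (a) is clear. For any positive measure $\eta$,
\begin{equation}\label{annuli}
P_t\eta(z)\le Ct^{-d/2}\sum_{n\ge1}e^{-(n-1)^2/4}\,\eta\big(B(z,n\sqrt t)\big).
\end{equation}
Doubling gives $\mu(\lambda B)\le C\lambda^C\mu(B)$ for $\lambda\ge1$, and this proves (a). Then (b) follows by Fubini's theorem.

If $|z-x|=\lambda\sqrt t$, then $B(z,n\sqrt t)\subset B(x,(n+\lambda)\sqrt t)\subset B(z,(n+2\lambda)\sqrt t)$. So \eqref{annuli} and (a) give $F_t(z)\le C(1+\lambda)^CMf(x)$. Integration against $g_t(z-x)$ proves (c).

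Finally, $e_t\ge0$ by Jensen's inequality. Since $\log s\le s^{q-1}/(q-1)$, we have $e_t\le(q-1)^{-1}\mu_t^{1-q}P_t(w^q)$. By \eqref{annuli}, (R1) and doubling, $P_t(w^q)\le C\mu_t^q$.
\end{proof}

\subsection{\emph{Control by the Wasserstein metric $W_2$}}

We have to remove the logarithm from Proposition \ref{allpairs}. It comes from the displacements $h$ which are much shorter than $\sqrt t$. We isolate them with the cutoff
\[
\theta_t(h)=\min\big\{1,(t/|h|^2-1)_+\big\}.
\]
It is nondecreasing in $t$, vanishes for $t\le|h|^2$, and equals $1$ for $t\ge2|h|^2$.

\begin{lemma}\label{short}
Let $\mu$ satisfy (R1). Let $(\pi_x)_{x\in\T}$ be a measurable family of signed measures on $\R^d\setminus\{0\}$, with uniformly bounded supports and total variations. Put $f(x)=\int|h|\,d|\pi_x|(h)$ and
\[
S_t(z)=\iint\theta_t(h)\big(p_t(z-x-h)-p_t(z-x)\big)\,d\pi_x(h)\,d\mu(x).
\]
Then $\displaystyle\int_0^1\!\!\int\frac{S_t^2}{\mu_t}\le C\|f\|_\mu^2$.
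\end{lemma}

\begin{proof}
Write $S_t=R_t-\dv m_t$, where
\[
R_t(z)=\iint\theta_t(h)\rho_t(z-x,h)\,d\pi_x\,d\mu,\quad m_t=P_t(v_t\mu),\quad v_t(x)=\int\theta_t(h)\,h\,d\pi_x .
\]
We have $e^a-1-a\le a^2$ for $0\le a\le1$. Hence \eqref{CS}, \eqref{gauss} and the Minkowski and Cauchy--Schwarz inequalities give
\[
\int\frac{R_t^2}{\mu_t}\le\int\Big(\int_{|h|^2<t}\frac{|h|^2}{2t}\,d|\pi_x|\Big)^2d\mu
\le\int f(x)\int_{|h|^2<t}\frac{|h|^3}{4t^2}\,d|\pi_x|\,d\mu .
\]
The integral of the right-hand side over $t>0$ is $\frac14\|f\|_\mu^2$.

Let $V_t=m_t/\mu_t$ and $F_t=P_t(f\mu)/\mu_t$. Since $|v_t|\le f$, we have $|V_t|\le F_t$, and
\begin{equation}\label{split}
\frac{(\dv m_t)^2}{\mu_t}\le2d\,\mu_t|\nabla V_t|^2+2F_t^2\,\frac{|\nabla\mu_t|^2}{\mu_t}.
\end{equation}
For the first term we apply \eqref{energy} with $m=m_t$ and $b=\mu_t$. Here $\Box b=0$ and $\Box m=P_t((\partial_tv_t)\mu)$. The monotonicity of $\theta_t$ gives $\int_0^1|\partial_tv_t|\,dt\le f$. Also $\int|m_t|^2/\mu_t\le\|f\|_\mu^2$ for every $t>0$. By Lemma \ref{doubling}(c),
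\begin{align*}
2\int_0^1\!\!\int\mu_t|\nabla V_t|^2&\le\|f\|_\mu^2+2\int\!\!\int_0^1(P_tF_t)\,|\partial_tv_t|\,dt\,d\mu\\
&\le\|f\|_\mu^2+C\int f\,Mf\,d\mu\le C\|f\|_\mu^2 .
\end{align*}
For the second term we apply \eqref{energy} with $m=P_t(f\mu)$ and $b=\mu_t+e_t$. Now $\Box m=0$ and $\Box b=|\nabla\mu_t|^2/\mu_t$. By Lemma \ref{doubling}(d), $\mu_t\le b\le C\mu_t$. Therefore
\[
\int_0^1\!\!\int F_t^2\,\frac{|\nabla\mu_t|^2}{\mu_t}\le C\int_0^1\!\!\int\frac{m^2}{b^2}\,\Box b\le C\sup_{t>0}\int\frac{m^2}b\le C\|f\|_\mu^2 .\qedhere
\]
\end{proof}

The last step is the Bellman function proof of Carleson's embedding theorem \cite{NTV}. The link between $A_\infty$ and Carleson conditions on smoothings of the weight goes back to \cite{FKP}.

\begin{theorem}\label{upper}
If $\mu$ satisfies (R1), then $\cH(\mu,\nu)\le CW_2(\mu,\nu)$ for all $\nu\in\cP(\T)$.
\end{theorem}

\begin{proof}
Take an optimal plan. Let $\pi_x$ be the conditional law, given $x$, of a shortest vector $h$ from $x$ to its destination, with the atom at $h=0$ removed. Then $\|f\|_\mu^2\le W_2^2$, and
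\[
\int_0^1\|\sigma_t-S_t\|_{L^1}\,dt\le2\iint\!\!\int_0^\infty\big(1-\theta_t(h)\big)\,dt\,d\pi_x\,d\mu\le4W_2^2 .
\]
By \eqref{psi1} and \eqref{psi2}, $H(t)\le2\|\sigma_t-S_t\|_{L^1}+2\int S_t^2/\mu_t$. We conclude by Lemma \ref{short}.
\end{proof}

\begin{theorem}\label{compare}
If $\mu$ is doubling, then $\cS(\mu,\nu)\le C\cH(\mu,\nu)$ for all $\nu\in\cP(\T)$.
\end{theorem}

\begin{proof}
Fix $Q\in\cD$ and let $s=\ell_Q^2$. Differentiation in $\tau$ shows that
\[
\beta_Q=P_\tau(\beta_Q-\tau\Delta\beta_Q)+\int_0^\tau t\,P_t\Delta^2\beta_Q\,dt .
\]
Averaging over $\tau\in(s/2,s)$, we obtain $\beta_Q=\int_0^sP_tU_t\,dt$ with $|U_t|\le Cts^{-2}\mathbf 1_{7Q}$. Together with Lemma \ref{doubling}(b) and doubling, this gives
\[
|\sigma(\beta_Q)|\le C\int_0^s\!\!\int_{7Q}|\sigma_t|\,dz\,\frac{t\,dt}{s^2},\qquad
\mu(\beta_Q)\ge c\int_0^s\!\!\int_{7Q}\mu_t\,dz\,\frac{t\,dt}{s^2}.
\]
Hence, by \eqref{psi2},
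\[
\ell_Q^2\,\Psi\big(\sigma(\beta_Q),\mu(\beta_Q)\big)\le C\int_0^s\frac ts\int_{7Q}\Psi(\sigma_t,\mu_t)\,dz\,dt .
\]
The cubes $7Q$, $Q\in\cD_j$, cover the torus $7^d$ times, and $\sum_{j:\,4^{-j}\ge t}4^jt\le4/3$. We sum over $Q$ and use \eqref{psi1}.
\end{proof}

\subsection{\emph{Equivalence with the Wasserstein metric $W_2$}}

For the reverse inequality we expand the test functions of Lemma \ref{lem:LL} in splines. The coefficients must be bounded, and at the same time controlled by the weighted energy.

We use Dorronsoro's theorem \cite{Dor} in its standard local form. If $U$ is $\lambda$-Lipschitz on $\R^d$ and $\gamma_U(Q)=\ell_Q^{-d-1}\inf_{L\text{ affine}}\int_{5Q}|U-L|$, then for every dyadic cube $Q_0$
\begin{equation}\label{dor}
\sum_{Q\subset Q_0}\gamma_U(Q)^2|Q|\le C_d\lambda^2|Q_0|,
\end{equation}
the sum being over dyadic cubes. The way we combine it with Lipschitz truncation is in the spirit of the pointwise descriptions of Sobolev spaces in \cite{Haj,KS}.

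\begin{lemma}\label{expansion}
Let $\mu$ be regular and let $u\in2\cZ$ be periodic. There are coefficients $\lambda_Q$, invariant under integer translations of $Q$, such that
\[
u=\mathrm{const}+\sum_{j\ge1}\ \sum_{\ell_Q=2^{-j}}\lambda_Q\,\ell_Q^2\,\beta_Q
\]
with uniform convergence, and
\[
|\lambda_Q|\le C,\qquad\sum_{Q\in\cD\setminus\cD_0}\lambda_Q^2\,\ell_Q^2\,\mu(Q)\le C\|\nabla u\|_\mu^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the expansion.} We use the elementary fact that an affine function bounded by $s$ on half of a cube $Q$ is bounded by $Cs$ on $7Q$. Let $\eta=2^{-d-2}$. For a dyadic cube $Q$, let $\omega(Q)$ be the least $s\ge0$ for which some affine function $L_Q$ satisfies
\[
\big|\{x\in5Q:\ |u(x)-L_Q(x)|>s\}\big|\le\eta|Q| .
\]
The minimum exists: a minimizing sequence of affine functions is bounded by the fact above, and Fatou's lemma applies to a limit. We choose the $L_Q$ compatibly with integer translations. Comparison with the Taylor polynomial of $u$ at $x_Q$ gives
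\[
\omega(Q)\le C\ell_Q^2,\qquad|L_Q(x_Q)-u(x_Q)|\le C\ell_Q^2 .
\]
Hence $u_j=\sum_{\ell_Q=2^{-j}}L_Q(x_Q)\beta_Q$ converges uniformly to $u$. The function $u_0$ is constant by periodicity. By the refinement equation and \eqref{affine},
\[
u_j-u_{j-1}=\sum_{\ell_Q=2^{-j}}\lambda_Q\ell_Q^2\beta_Q,\qquad\lambda_Q\ell_Q^2=\sum_{Q'}a_{QQ'}(L_Q-L_{Q'})(x_{Q'}).
\]
If $a_{QQ'}\ne0$, then $Q\subset5Q'$ and $x_{Q'}\in7Q$. By the choice of $\eta$, we have $|L_Q-L_{Q'}|\le\omega(Q)+\omega(Q')$ on half of $Q$. It follows that
\[
|\lambda_Q|\,\ell_Q^2\le C\sum_{Q'}a_{QQ'}\big(\omega(Q)+\omega(Q')\big).
\]
In particular $|\lambda_Q|\le C$. By doubling and (R2), it remains to prove
\begin{equation}\label{goal}
\sum_{Q\in\cD}\frac{\omega(Q)^2}{\ell_Q^2}\,\mu(Q)\le C\|u^\sharp\|_\mu^2 .
\end{equation}

\emph{Step 2: a weighted form of \eqref{dor}.} Let $w^*(x)$ be the supremum of $\mu(Q)/|Q|$ over the dyadic cubes with $x\in Q\subset Q_0$. For each $s>0$, apply \eqref{dor} to the maximal dyadic cubes $Q\subset Q_0$ with $\mu(Q)>s|Q|$, and then integrate in $s$. This gives
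\begin{equation}\label{wdor}
\sum_{Q\subset Q_0}\gamma_U(Q)^2\mu(Q)\le C\lambda^2\int_{Q_0}w^*dx\le C\lambda^2\mu(Q_0).
\end{equation}
The last inequality follows from H\"older's inequality, the dyadic maximal theorem in $L^q$, and (R1).

\emph{Step 3: truncation.} Let $r=|x-y|$. Average the inequality $|u(x)-u(y)|\le|u(x)-u(z)|+|u(z)-u(y)|$ with respect to $\mu$ over $z\in B(x,r)\subset B(y,2r)$. By doubling,
\[
|u(x)-u(y)|\le C|x-y|\big(u^\sharp(x)+u^\sharp(y)\big).
\]
For $i\in\Z$ let $\Omega_i=\{u^\sharp>2^i\}$. By McShane's extension theorem, $u$ coincides outside $\Omega_i$ with a $C2^i$-Lipschitz function $U_i$ on $\R^d$. Let $\mathcal Q_i$ be the set of $Q\in\cD$ for which $i$ is the least integer such that
\[
|5Q\cap\Omega_i|\le\tfrac\eta2|Q| .
\]
This inequality holds for large $i$, since $u^\sharp$ is bounded. If it holds for all $i$, then $\omega(Q)=0$, since $u$ is constant on $\{u^\sharp=0\}$. So only the cubes of the families $\mathcal Q_i$ contribute to \eqref{goal}.

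For $Q\in\mathcal Q_i$, Chebyshev's inequality gives $\omega(Q)\le(2/\eta)\,\ell_Q\,\gamma_{U_i}(Q)$. Applying \eqref{wdor} to the maximal cubes of $\mathcal Q_i$, we get
\[
\sum_{Q\in\mathcal Q_i}\frac{\omega(Q)^2}{\ell_Q^2}\,\mu(Q)\le C4^i\mu\Big(\bigcup_{Q\in\mathcal Q_i}Q\Big).
\]
For $Q\in\mathcal Q_i$ we also have $|5Q\cap\Omega_{i-1}|>\frac\eta2|Q|$. By \eqref{Alow} and doubling, $M\mathbf 1_{\Omega_{i-1}}\ge c$ on $Q$. The maximal theorem bounds the measure of the union by $C\mu(\Omega_{i-1}\cap[0,1)^d)$. Summation over $i$ proves \eqref{goal}.
\end{proof}

\begin{theorem}\label{lower}
If $\mu$ is regular, then $W_2(\mu,\nu)\le C\cS(\mu,\nu)$ for all $\nu\in\cP(\T)$.
\end{theorem}

\begin{proof}
Let $u\in2\cZ$ be periodic. We use Lemma \ref{expansion}, then \eqref{psi3}, and finally $\mu(\beta_Q)\le C\mu(Q)$ and \eqref{psi1}. For $0<\eps<1$, with sums over $\cD\setminus\cD_0$,
\begin{align*}
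\int u\,d\sigma&=\sum_Q\ell_Q^2\,\lambda_Q\,\sigma(\beta_Q)\\
&\le\eps\sum_Q\ell_Q^2\lambda_Q^2\,\mu(\beta_Q)+\frac C\eps\sum_Q\ell_Q^2\,\Psi\big(\sigma(\beta_Q),\mu(\beta_Q)\big)\\
&\le C\eps\|\nabla u\|_\mu^2+\frac C\eps\,\cS(\mu,\nu)^2 .
\end{align*}
We choose $\eps$ with $C\eps\le1/8$ and apply Lemma \ref{lem:LL}.
\end{proof}

For regular $\mu$, Theorems \ref{lower}, \ref{compare} and \ref{upper} give $W_2\le C\cS\le C'\cH\le C''W_2$. This proves that (ii) implies (i) in Theorem \ref{main}, for both metrics.

\subsection{\emph{Necessity of the conditions}}

The following result completes the proof of Theorem \ref{main}.

\begin{theorem}
If $\mu\in\cP(\T)$ satisfies (i), then $\mu$ is regular, with constants depending only on $A$ and $d$.
\end{theorem}

\begin{proof}
\emph{Step 1: linearization.} Let $v$ be a bounded Borel vector field, and let $\nu$ be the image of $\mu$ under $x\mapsto x+\eps v(x)$. Then $W_2(\mu,\nu)\le\eps\|v\|_\mu$. As $\eps\to0$, the quotient $(\sqrt{\nu_t}-\sqrt{\mu_t})/\eps$ converges pointwise to $-\dv P_t(v\mu)/(2\sqrt{\mu_t})$. By (i) and Fatou's lemma,
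\begin{equation}\label{lin}
\int_0^1\!\!\int\frac{(\dv P_t(v\mu))^2}{\mu_t}\le4A^2\|v\|_\mu^2 .
\end{equation}

\emph{Step 2: $\mu$ is doubling.} Let $B=B(y,r)$ with $r\le1/8$. Suppose that $m=\mu(2B)>0$ and that $\mu(B)\le\lambda m/2$ for some $\lambda\in(0,1)$. Let $\nu$ be obtained from $\mu$ by moving to $y$ the fraction $\lambda$ of the mass in $2B$. A mass of at least $\lambda m/2$ has to reach $y$ from outside $B$, so $W_2^2\ge\lambda mr^2/2$.

For all $t$ we have $H(t)\le\|\sigma_t\|_{L^1}\le2\lambda m$. We also have $H(t)\le\int\sigma_t^2/\mu_t$, and $\sigma_t=R_t-\dv P_t(v\mu)$ with
\[
v(x)=\lambda(y-x)\mathbf 1_{2B}(x),\qquad R_t(z)=\lambda\int_{2B}\rho_t(z-x,y-x)\,d\mu(x).
\]
Here $\|v\|_\mu^2\le4\lambda^2mr^2$. By \eqref{CS} and \eqref{gauss},
\[
\int_{\eps r^2}^1\int\frac{R_t^2}{\mu_t}\le\lambda^2m\int_{\eps r^2}^\infty\Big(e^{2r^2/t}-1-\frac{2r^2}t\Big)dt=C_\eps\lambda^2mr^2 .
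\]
We use the first bound on $H(t)$ for $t\le\eps r^2$ and the second for $t>\eps r^2$. By (i) and \eqref{lin},
\[
\tfrac12\lambda mr^2\le A^2\big(2\eps\lambda+(2C_\eps+32A^2)\lambda^2\big)mr^2 .
\]
With $\eps=1/(8A^2)$ this forces $\lambda\ge c$. Therefore $\mu(2B)\le C\mu(B)$ whenever $r\le1/8$. A chain of overlapping balls now gives $\mu(B(y,1/8))\ge c$ for every $y$. By periodicity, $\mu(B(y,r))$ is comparable to $r^d$ for $r\ge1/8$. So $\mu$ is doubling.

\emph{Step 3: condition (R1).} Let again $B=B(y,r)$ with $r\le1/8$. Regard $3B$ as a subset of $\T$, and put $m_t=P_t(\mathbf 1_{3B}\mu)$ and $V_t=m_t/\mu_t$. Apply \eqref{lin} to the coordinate vectors multiplied by $\mathbf 1_{3B}$, and \eqref{energy} to $m_t$ and $\mu_t$. We get
\[
\int_0^1\!\!\int\Big(\frac{|\nabla m_t|^2}{\mu_t}+\mu_t|\nabla V_t|^2\Big)\le C\mu(B).
\]
We have $V_t\nabla\mu_t=\nabla m_t-\mu_t\nabla V_t$. By Lemma \ref{doubling}(a), $V_t\ge c$ on $2B$ for $t\le r^2$. Hence
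\begin{equation}\label{carl}
\int_0^{r^2}\!\!\int_{2B}\frac{|\nabla\mu_t|^2}{\mu_t}\le C\mu(B).
\end{equation}
Let $a=\mu(B)/|B|$ and $\Gamma(s)=s\log(s/a)-s+a\ge0$. For $t\le r^2$, Lemma \ref{doubling}(a) gives $\mu_t\le Ca(r^2/t)^{d/2}$ on $2B$. Then, by Lemma \ref{doubling}(b),
\begin{equation}\label{rough}
\int_{2B}\Gamma(\mu_t)\le C\mu(B)\big(1+\log(r^2/t)\big).
\end{equation}
Take a smooth $\chi$ with $\mathbf 1_B\le\chi\le\mathbf 1_{2B}$ and $|\Delta\chi|\le Cr^{-2}$. Then
\[
-\frac d{dt}\int\chi\,\Gamma(\mu_t)=\int\chi\,\frac{|\nabla\mu_t|^2}{\mu_t}-\int\Delta\chi\,\Gamma(\mu_t).
\]
We integrate from $\tau$ to $r^2$ and use \eqref{carl} and \eqref{rough}. The result is $\int_B\Gamma(\mu_\tau)\le C\mu(B)$, uniformly in $\tau\in(0,r^2)$.

For $\Lambda\ge e^2$ and $s\ge\Lambda a$ we have $\Gamma(s)\ge\frac12s\log\Lambda$. Letting $\tau\to0$, we obtain
\[
\frac{\mu(E)}{\mu(B)}\le\Lambda\frac{|E|}{|B|}+\frac C{\log\Lambda}
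\]
for open sets $E\subset B$, and then for Borel sets by outer regularity. Up to a constant factor, the same bound holds with any cube in place of $B$. For small cubes this follows from doubling. For the others it follows by covering with balls of radius $1/8$. Thus $\mu$ is absolutely continuous and satisfies \eqref{Ainf}, hence (R1).

\emph{Step 4: condition (R2).} The map $u\mapsto u^\sharp$ is subadditive and $u^\sharp\le\|\nabla u\|_\infty$, so we may assume that $u$ is smooth. Let $r:\T\to(0,\infty)$ be a Borel function with finitely many values. Put $B_x=B(x,r(x))$ and
\[
\varphi(x)=\frac1{r(x)\mu(B_x)}\int_{B_x}|u(y)-u(x)|\,d\mu(y).
\]
By monotone convergence over finite sets of rational radii, it suffices to prove $\|\varphi\|_\mu\le C\|\nabla u\|_\mu$. Define
\[
d\pi_x(h)=\frac{\varphi(x)\operatorname{sgn}\big(u(x+h)-u(x)\big)}{r(x)\mu(B_x)}\,\mathbf 1_{\{|h|<r(x)\}}\,d\mu(x+h),
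\]
and let $\sigma=\iint(\delta_{x+h}-\delta_x)\,d\pi_x\,d\mu$. This measure has zero mass and a bounded density with respect to $\mu$, and $\int u\,d\sigma=\|\varphi\|_\mu^2$.

The function $f$ of Lemma \ref{short} satisfies $f\le\varphi$. Disintegrate $d|\pi_x|(h)\,d\mu(x)$ with respect to the endpoint $y=x+h\in\T$, in the form $d\pi'_y(h)\,d\mu(y)$, and put $f'(y)=\int|h|\,d\pi'_y$. For periodic $g\ge0$ we have $\int gf'd\mu\le\int\varphi\,Mg\,d\mu$. Hence $\|f'\|_\mu\le C\|\varphi\|_\mu$.

Now $|\sigma_t-S_t|\le P_t((f_t+f_t')\mu)$, where $f_t(x)$ and $f'_t(y)$ are the masses which $|\pi_x|$ and $\pi'_y$ give to the set $\{2|h|^2>t\}$. By Cauchy--Schwarz,
\[
\int_0^\infty f_t(x)^2dt\le f(x)\int_0^\infty\!\!\int_{2|h|^2>t}\frac{d|\pi_x|}{|h|}\,dt=2f(x)^2,
\]
and the same holds for $f'_t$ and $f'$. With \eqref{CS} and Lemma \ref{short}, this gives
\[
\int_0^1\!\!\int\frac{\sigma_t^2}{\mu_t}\le C\|\varphi\|_\mu^2 .
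\]
For small $\eps>0$, $\nu=\mu+\eps\sigma$ is a probability measure. By (i), $W_2(\mu,\nu)\le A\,\cH(\mu,\nu)\le C\eps\|\varphi\|_\mu$. Taylor's formula along an optimal plan gives
\[
\eps\|\varphi\|_\mu^2=\int u\,d(\nu-\mu)\le\|\nabla u\|_\mu W_2+\tfrac12\|\nabla^2u\|_\infty W_2^2 .
\]
We divide by $\eps$ and let $\eps\to0$, obtaining $\|\varphi\|_\mu\le C\|\nabla u\|_\mu$.
\end{proof}

\subsection{\emph{Connections with other distances}}

If $\mu=dx$ and $\nu=(1+\eps f)\,dx$ with $f$ bounded and of mean zero, then
\[
\lim_{\eps\to0}\frac{\cH(\mu,\nu)^2}{\eps^2}=\frac18\sum_{k\ne0}\big(1-e^{-2|k|^2}\big)\frac{|\hat f(k)|^2}{|k|^2}.
\]
So $\cH$ is a nonlinear version of the $\dot H^{-1}$ norm, which has the same Fourier weight as the metric $f_{1,2}$ of \cite{ACGTV}. The corresponding linearization of $\cS$ is a multilevel norm of the type introduced in \cite{BPX}.

The nonlinearity cannot be avoided when $d\ge2$. Take $\mu=dx$ and $\nu=(1-\eps)\,dx+\eps\delta_0$. For $\eps^{2/d}\le t\le c$ and $|z|\le\sqrt t$, the quantity $\sigma_t(z)$ is comparable to $\eps t^{-d/2}\le1$. By Theorem \ref{upper} and \eqref{psi1},
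\[
\frac{W_2^2(\mu,\nu)}{\eps^2}\ge c\int_{\eps^{2/d}}^ct^{-d/2}\,dt\longrightarrow\infty\qquad(\eps\to0).
\]
Any norm of $\nu-\mu$ is instead proportional to $\eps$.

Finally, by Theorem \ref{main} and Remark \ref{examples}, the probability densities whose $A_2$ characteristic is at most $K$ form a subset of $(\cP(\T),W_2)$ with an explicit bi-Lipschitz embedding into a Hilbert space.

\section{Application to images}\label{sec4}

An \emph{image} is a probability vector $\mu=(\mu_x)$ indexed by the $N^d$ pixels of $[0,1]^d$, where $N=2^J\ge2$. Let $\bar\mu$ be the measure which spreads each mass $\mu_x$ uniformly on its pixel. In this section $W_2$ refers to the Euclidean distance of the cube. We set
\[
[\mu]=\max_R\frac1{(\#R)^2}\sum_{x\in R}\mu_x\sum_{x\in R}\frac1{\mu_x}\ \in[1,\infty],
\]
where $R$ ranges over the cubic blocks of pixels. This is at most the contrast $\max\mu_x/\min\mu_x$, and it can stay bounded while the contrast tends to infinity.

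Let $\tilde\mu\in\cP(\T)$ be the even reflection of the image. Its density at $x\in[-\frac12,\frac12]^d$ is the density of $\bar\mu$ at the folded point $(2|x_1|,\dots,2|x_d|)$. It is constant on the cubes of $\cD_{J+1}$. The \emph{feature vector} $\Phi(\mu)$ has the entries
\[
\ell_Q\sqrt{\tilde\mu(\beta_Q)}\quad(Q\in\cD_j,\ j\le J),\qquad\ell_Q\sqrt{\tilde\mu(Q)}\quad(Q\in\cD_{J+1}).
\]
Up to weights, it is the entrywise square root of a Gaussian pyramid \cite{BA}.

\begin{corollary}\label{images}
The vector $\Phi(\mu)$ is computed with $O_d(N^d)$ arithmetic operations and square roots. If two images satisfy $\min\{[\mu],[\nu]\}\le K$, then
\[
C^{-1}|\Phi(\mu)-\Phi(\nu)|\le W_2(\bar\mu,\bar\nu)\le C\,|\Phi(\mu)-\Phi(\nu)|,
\]
where $C$ depends only on $d$ and $K$.
\end{corollary}

\begin{proof}
The numbers $\tilde\mu(\beta_Q)$, $Q\in\cD_{J+1}$, are obtained from the pixel values by a fixed finite filter. The refinement equation gives each coarser level from the previous one. The sizes of the levels decrease geometrically, so the cost is $O_d(N^d)$.

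Assume $[\mu]\le K$. A cube of side at least $1/(2N)$ folds into a block of pixels, and its normalized volume is sent to at most $C_d$ times the normalized volume of the block. A smaller cube folds into a block of $2^d$ pixels, whose values differ by a factor of at most $4^dK$. So $\tilde\mu$ is an $A_2$ weight with characteristic at most $C_dK$. By Remark \ref{examples} and Theorem \ref{main}, $\cS(\tilde\mu,\tilde\nu)$ is comparable to the Wasserstein distance between $\tilde\mu$ and $\tilde\nu$ on $\T$. This distance equals $\frac12W_2(\bar\mu,\bar\nu)$, since plans can be reflected and the folding map is $2$-Lipschitz.

It remains to compare $\cS$ with $\Phi$. Let $s_j$ be the sum over $Q\in\cD_j$ of $\big(\sqrt{\tilde\mu(\beta_Q)}-\sqrt{\tilde\nu(\beta_Q)}\big)^2$, and let $s$ be the squared Hellinger distance between $\tilde\mu$ and $\tilde\nu$. Then
\[
\cS^2=\sum_{j\ge0}4^{-j}s_j,\qquad|\Phi(\mu)-\Phi(\nu)|^2=\sum_{j\le J}4^{-j}s_j+4^{-J-1}s .
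\]
The triangle inequality in $L^2(\beta_Q\,dx)$ gives $s_j\le s$ for all $j$. Each cube of $\cD_{J+1}$ contains the support of a spline of level $J+4$, so $s_{J+4}\ge8^{-d}s$. The two sums are therefore comparable.
\end{proof}

\begin{remark}
In \cite{ACGTV} the mass of each pixel is concentrated at a grid point. The Wasserstein distance between these atomic measures differs from $W_2(\bar\mu,\bar\nu)$ by at most $\sqrt d/N$, the diameter of one pixel. Corollary \ref{images} applies to it up to this additive error.
\end{remark}

\section{Conclusions}\label{sec5}

For arbitrary measures, $W_2^2$ is within a factor $6$ of the best splitting of $\nu-\mu$ into a Sobolev part and a Zolotarev part. Taking square roots of the filtered measures performs such a splitting at each position and scale, and we have determined exactly for which $\mu$ the result is equivalent to $W_2(\mu,\cdot)$. On images this gives a Euclidean substitute for $W_2$, of linear cost, whose constants do not depend on the resolution.

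The constants of Theorem \ref{universal} are optimal. Those of Theorem \ref{main} depend on the dimension, and we have neither optimized them nor measured them on benchmark images. Pairs in which both images have black regions are outside the scope of Theorem \ref{main}. We do not know the exact class of measures for which the compactly supported metric $\cS$ is equivalent to $W_2$.

\end{document}
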